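# The Exact Trade-off between Bias and Accuracy of Proximal Steps with Composite Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proximal step for a composite regulariser, a weighted average of $G$-Lipschitz convex functions that are accessed through their own proximal operators. With stepsize $\gamma$, the proximal average (PA) takes this step in one round of calls, but for a surrogate with bias up to $\gamma G^2/2$. PA based methods therefore shrink the stepsize. In this paper, we keep the stepsize and ask how accurately $T$ rounds can evaluate the proximal operator of *some* convex surrogate whose bias is a fraction $b$ of this bound. The algorithm is free to choose the surrogate. In high dimension, and when no component has more than half of the weight, we prove that for each $0<b<1$ the optimal error is
$$\gamma G\Big(\frac{1-\sqrt b}{1+\sqrt b}\Big)^T$$
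up to a factor polynomial in $T$. The lower bound covers all randomized algorithms, and Peaceman–Rachford splitting on a PA attains it. A bound of the same form holds even if the surrogate only has to produce nearly optimal solutions.

## Introduction

Structured models in machine learning are often fitted by solving
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\qquad r(x)=\sum_{k=1}^K w_kr_k(x),\tag{1}$$
where $f$ is a smooth empirical loss and the $r_k$ are simple nonsmooth penalties. Overlapping group lasso and graph-guided fused lasso have this form. Proximal gradient methods and their variance reducing versions need the operator
$$\mathrm{prox}^\gamma_r(x)=\arg\min_y\Big(r(y)+\frac1{2\gamma}\|y-x\|^2\Big),$$
which is usually cheap for each $r_k$ and expensive for $r$.

Yu (2013) proposes to average the operators of the components. The result is the proximal operator of a convex surrogate, the proximal average (PA), whose distance from $r$ is proportional to $\gamma$. Accurate solutions then require a small stepsize (Yu 2013; Cheung and Lou 2017) or a decreasing one (Zhong and Kwok 2014; Shen et al. 2017). In APA-SVRG and APA-SAGA (Liu et al. 2019), reducing the bias to a fraction $b$ makes the inner loop $1/b$ times longer. This is the source of the $1/\epsilon$ term in their complexity.

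One could instead keep $\gamma$ and spend several rounds of calls on each step. Two errors then arise. The *bias* is the distance between $r$ and the surrogate, and it enters the final objective value once. The *evaluation error* is the distance between the computed point and the exact proximal point of the surrogate. It enters at every iteration, and standard analyses require it to be very small (Schmidt, Le Roux, and Bach 2011). This raises a question: among all convex surrogates with a given bias, which one is the cheapest to evaluate, and at what cost?

In this paper, we answer this question with the exact exponential rate. Measure the bias $b$ in units of $\gamma G^2/2$ and the evaluation error in units of $\gamma G$, and let
$$\rho_b=\frac{1-\sqrt b}{1+\sqrt b}.$$
We prove that the best error $\delta$ attainable with $T$ rounds in all dimensions satisfies
$$c\,T^{-13}\rho_b^{\,T+11}\ \le\ \delta\ \le\ \rho_b^{\,T},\tag{2}$$
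where $c>0$ is an absolute constant. The upper bound follows from a known splitting method. Our contribution is the lower bound, which must defeat every surrogate, including those designed so that a truncated iteration evaluates them accurately. We also prove a lower bound for surrogates that are judged only by the solutions of (1) that they produce.

We first formulate the problem and review earlier work. We then give the algorithm, construct the hard regulariser and prove the two lower bounds.

**Notation.** Norms are Euclidean, and $P_{\mathcal V}$ is the orthogonal projection onto a subspace $\mathcal V$. We write $M_r(x)=\min_y\big(r(y)+\frac12\|y-x\|^2\big)$, so that $\nabla M_r(x)=x-\mathrm{prox}^1_r(x)$. A bar denotes a weighted mean, $\bar v=\sum_kw_kv_k$. For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of its coefficient vector.

## Background and Related Work

In this section, we define the computational model and then recall the results closest to ours.

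### Problem Formulation

The stepsize $\gamma>0$ and the weights $w_k\ge0$, with $\sum_kw_k=1$, are fixed.

**Assumption 1.** *Each $r_k:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.*

Unequal constants $L_k$ reduce to this case. Take $G=\sum_kw_kL_k$, with weights $w_kL_k/G$ and components $Gr_k/L_k$.

**Assumption 2.** *Each weight satisfies $w_k\le1/2$.*

This holds for equal weights whenever $K\ge2$. Only the lower bounds use it.

**Definition 1 (Scheme).** A *$(T,Q)$-scheme* is a measurable, possibly randomized algorithm with input $x\in\mathbb R^d$. In each of $T\ge1$ rounds it submits a batch of queries $(k,y,\eta)$, chosen using the answers from earlier rounds. The answer to a query is $\mathrm{prox}^\eta_{r_k}(y)$ together with the value of $r_k$ at that point. After at most $Q$ queries in total, it returns a point $\mathcal S(x)$.

The points $y$ and parameters $\eta>0$ are unrestricted. In particular, we make no linear span assumption.

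**Definition 2 (Surrogate).** A closed proper convex function $\tilde r$ is *$b$-close* to $r$ if it is finite and
$$\sup(r-\tilde r)-\inf(r-\tilde r)\le b\gamma G^2/2.$$
It is *$b$-safe* for $r$ if, for every strongly convex quadratic $f$ with $\nabla^2f\preceq I/\gamma$, the minimizer $\hat x$ of $f+\tilde r$ satisfies $F(\hat x)-\min F\le b\gamma G^2/2$.

Every $b$-close surrogate is $b$-safe. We call a scheme *$b$-close with error $\delta$* if, for all components satisfying Assumption 1, there is a $b$-close surrogate $\tilde r$ such that
$$\mathbb E\,\|\mathcal S(x)-\mathrm{prox}^\gamma_{\tilde r}(x)\|\le\delta\,\gamma G\qquad\text{for all }x.\tag{3}$$
A *$b$-safe* scheme is defined in the same way. The surrogate may depend arbitrarily on the components, and the scheme need not be able to describe it.

Replacing $r_k$ with $r_k(\gamma G\,\cdot)/(\gamma G^2)$ reduces everything to $\gamma=G=1$. All proofs use this normalization.

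### Proximal Average

Convex combinations of proximal operators are proximal operators (Moreau 1965). The PA with parameter $\lambda>0$ is the convex function $\hat r_\lambda$ whose Moreau envelope with parameter $\lambda$ is the weighted mean of those of the $r_k$ (Bauschke et al. 2008). It satisfies
$$\mathrm{prox}^\lambda_{\hat r_\lambda}=\sum_{k}w_k\,\mathrm{prox}^\lambda_{r_k}.\tag{4}$$

**Lemma 1** (Yu 2013). *Under Assumption 1, $0\le r-\hat r_\lambda\le\lambda G^2/2$.*

Thus the usual PA step is $1$-close with error $0$. For $b<1$ the function $\hat r_{b\gamma}$ is $b$-close, but (4) gives its proximal operator only at the smaller stepsize $b\gamma$. Combettes (2018; 2023) studies further operations that preserve proximal operators. Lauga and Vaiter (2026) compare several notions of an inexact proximal operator.

### Splitting Methods and Lower Bounds

Peaceman–Rachford splitting (Lions and Mercier 1979) contracts by the factor $(\sqrt\varkappa-1)/(\sqrt\varkappa+1)$ when one term is smooth and strongly convex with condition number $\varkappa$ and the parameter is tuned (Giselsson and Boyd 2017). Our upper bound is an instance of this result with $\varkappa=1/b$.

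Lower bounds are known for communication rounds (Arjevani and Shamir 2015) and for proximal oracles (Woodworth and Srebro 2016). They concern a prescribed objective. One can transfer such a bound to our setting because a $b$-close surrogate moves the proximal point by at most $\gamma G\sqrt b$. But this yields nothing once $T$ rounds suffice to approximate $\mathrm{prox}^\gamma_r$ to that accuracy, so it cannot determine the rate in (2). Kornowski and Shamir (2021) also let the algorithm choose its surrogate, in the different problem of smoothing a nonconvex function.

Our proof uses a known principle: adaptive products with a randomly rotated matrix reveal no more than a block Krylov space (see Chewi et al. 2023). We prove the version we need. The construction is motivated by the theorem of Löwner (1934) on operator monotone functions and by its relation to compressions (Hansen and Pedersen 1982), although neither result is used in the proofs.

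## Optimal Proximal Steps with a Prescribed Bias

### Proximal Average based Splitting

Algorithm 1 evaluates $\mathrm{prox}^\gamma_{\hat r_{b\gamma}}$ by Peaceman–Rachford splitting. For $b=1$ it is the usual PA step.

**Algorithm 1** PA-Splitting

1. **Input:** a point $x$, a bias level $0<b\le1$ and a number of rounds $T$. Set $z_k^0=0$ for all $k$.
2. **For** $t=1,\dots,T$, compute for all $k$
$$v_k^t=2\big(\mathrm{prox}^{\gamma\sqrt b}_{r_k}(x+z_k^{t-1})-x\big)-z_k^{t-1},\qquad z_k^t=\rho_b\,(2\bar v^t-v_k^t).$$
3. **Output:** $x+\bar v^T/(1+\sqrt b)$.

**Theorem 1 (Upper bound).** *Under Assumption 1, Algorithm 1 is a $b$-close $(T,KT)$-scheme with error $\rho_b^T$.*

*Proof.* By Lemma 1, $\hat r_b$ is $b$-close. Let $p=\mathrm{prox}^1_{\hat r_b}(x)$ and $y=p+b(x-p)$, so that $p=\mathrm{prox}^b_{\hat r_b}(y)$. Put $p_k=\mathrm{prox}^b_{r_k}(y)$ and $g_k=(y-p_k)/b\in\partial r_k(p_k)$. By (4), $\bar g=x-p$, and hence $p_k=x-\bar g-b(g_k-\bar g)$.

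With $\eta=\sqrt b$, define
$$\begin{aligned}z_k^*&=p_k+\eta g_k-x=(1-\eta)\big[-\bar g+\eta(g_k-\bar g)\big],\\ v_k^*&=p_k-\eta g_k-x=(1+\eta)\big[-\bar g-\eta(g_k-\bar g)\big].\end{aligned}$$
This pair is a fixed point of step 2, and $p=x+\bar v^*/(1+\eta)$.

Use the norm $\|z\|_w^2=\sum_kw_k\|z_k\|^2$. The map $z^{t-1}\mapsto v^t$ is nonexpansive, and $v\mapsto(2\bar v-v_k)_k$ is an isometry. Also $\|z^*\|_w\le1-\eta$, because $\|g_k\|\le1$. The error of the output is therefore at most $\rho_b^{T-1}(1-\eta)/(1+\eta)=\rho_b^T$. □

### A Hard Composite Regulariser

For a surrogate $\tilde r$, write $\Psi=M_{\tilde r}$. We will construct a regulariser and a path of inputs along which $M_r$ rises. The path alternates between jumps, which cannot increase $\Psi$, and arcs, along which a $T$-round scheme reports almost no slope. Since $\Psi$ must follow $M_r$, the evaluation error along the arcs has to account for the rise.

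The jumps rely on the following lemma.

**Lemma 2.** *Let $\tilde r$ be $b$-safe for $r$.*

*(i) For all $x,x'$, we have $M_r(x')\ge M_r(x)+\langle\nabla\Psi(x),x'-x\rangle-b/2$.*

*(ii) If $r(y+t\Delta)\le r(y)+\alpha t$ for all $y$ and all $t\ge0$, then $\langle\nabla\Psi(x),\Delta\rangle\le\alpha$ for all $x$. In particular, $\|\nabla\Psi\|\le1$.*

*Proof.* Let $g=\nabla\Psi(x)$ and $p=x-g$, so that $g\in\partial\tilde r(p)$. Then $p$ minimizes $f+\tilde r$ for $f(y)=-\langle g,y\rangle+\frac\mu2\|y-p\|^2$. Applying safety and letting $\mu\to0$ gives
$$r(y)\ge r(p)+\langle g,y-p\rangle-b/2\qquad\text{for all }y.$$
For (i), take envelopes of both sides and use $r(p)+\frac12\|g\|^2\ge M_r(x)$. For (ii), put $y=p+t\Delta$ and let $t\to\infty$. □

The next lemma determines the number of arcs, and with it the exponential rate.

**Lemma 3.** *Let $T\ge1$, $0<\rho<1$, $0<\nu\le1$ and $0<\xi<1$. Define $a\in(0,\nu)$ by*
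$$\frac1a=\Big(\frac{1+\rho}{1-\rho}\Big)^2+\frac1\nu-1.\tag{5}$$
*There exist*

- *an integer $1\le N\le10^3\,T^4\rho^{-T-2}\xi^{-2}$;*
- *a Euclidean space $E$ with $\dim E\le7T^2$, and a subspace $E'$ with orthogonal projection $P$;*
- *a symmetric operator $X$ on $E$ with $-I\preceq X\preceq I$, and orthonormal vectors $e_\pm$ with $Xe_+=e_+$ and $Xe_-=(1-2\nu)e_-$;*
- *a vector $\kappa\perp e_\pm$ with $\|\kappa\|\le\xi$,*

*such that $X'=PX|_{E'}$ and the vectors*
$$u_j=\sqrt{a(1-j/N)}\;e_++\sqrt{\nu j/N}\;e_-+\kappa,\qquad 0\le j\le N,$$
*satisfy*
$$\langle Pu_j,(X')^sPu_j\rangle=\langle u_{j-1},X^su_{j-1}\rangle\qquad(0\le s\le T,\ 1\le j\le N).\tag{6}$$

*Proof.* Let $H=\lfloor T/2\rfloor+1$, so that $H\le T$ and $T+1\le2H\le T+2$. We write $\equiv$ for equality of power series modulo $z^{2H}$. Consider
$$D(z)=\nu\,\frac{1-z^2}{1-2(1-2\nu)z+z^2}-a\,\frac{1+z}{1-z}.$$
By (5), the palindromic quadratic $\nu(1-z)^2-a(1-2(1-2\nu)z+z^2)$ vanishes at $\rho$. Hence
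$$D(z)=(1-z/\rho)B(z),\qquad B(z)=\frac{(\nu-a)(1+z)(1-\rho z)}{(1-z)(1-2(1-2\nu)z+z^2)}.$$

*Step 1: $D$ is a sum of squares modulo $z^{2H}$.* The function $B$ is analytic and has no zeros in the unit disc, and $B(0)>0$. So it has an analytic square root with real coefficients. Let $q$ be the Taylor polynomial of this root of degree less than $2H$. The poles of $B$ lie on the unit circle, so $|B|\le32H^3$ on $|z|=1-\frac1{2H}$. Parseval's identity on that circle gives
$$\|q\|_2^2\le e^2\cdot32H^3\le240H^3.$$

For the factor $1-z/\rho$ we use a sum of squares form of the arithmetic–geometric mean inequality, in the manner of Hurwitz (1891):
$$\zeta^{2H}-2H\zeta+2H-1=H(\zeta-1)^2+\sum_{l=2}^H(H+1-l)(\zeta^l-\zeta^{l-2})^2.$$
The identity follows by telescoping. Divide it by $2H-1$ and substitute $\zeta=\frac{2H-1}{2H}\cdot\frac z\rho$. This gives real polynomials $p_1,\dots,p_H$ of degree at most $H$ with $\sum_lp_l^2\equiv1-z/\rho$ and $\|p_l\|_1\le2\rho^{-H}$.

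Set $N=\lceil960H^4\rho^{-2H}\xi^{-2}\rceil$ and $\pi_l=qp_l/\sqrt N$. Since $\|qp_l\|_2\le\|q\|_2\|p_l\|_1$, we have
$$\deg\pi_l<3H,\qquad\sum_l\pi_l^2\equiv D/N,\qquad\sum_l\|\pi_l\|_2^2\le\xi^2.\tag{7}$$

*Step 2: the operator.* Let $E_0$ be the space of $\mathbb R^H$-valued functions on the $5H$ angles $\theta=2\pi s/(5H)$, with the inner product averaged over the angles. Let $E=\mathbb Re_+\oplus\mathbb Re_-\oplus E_0$. Let $X$ act on $e_\pm$ as stated and on $E_0$ as multiplication by $\cos\theta$.

Define $\kappa(\theta)=(\mathrm{Re}\,\pi_l(e^{\mathrm i\theta}))_{l=1}^H$. By (7), $\|\kappa\|\le\xi$. Let $v_l\in E_0$ be the constant function equal to the $l$-th unit vector, and let $E'=\{v_1,\dots,v_H\}^\perp$.

*Step 3: the moments.* For real $|z|<1$ put
$$\Gamma(z)=(1-z^2)\big((1+z^2)I-2zX\big)^{-1}=I+2\sum_{s\ge1}C_s(X)z^s,$$
where $C_s$ is the Chebyshev polynomial with $C_s(\cos\theta)=\cos s\theta$. Define $\Gamma'$ from $X'$ in the same way. Averaging over the angles is exact for trigonometric polynomials of degree less than $5H$. Therefore
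$$\langle v_l,\Gamma v_{l'}\rangle\equiv\mathbf 1_{\{l=l'\}},\qquad\langle v_l,\Gamma u_j\rangle\equiv\pi_l.$$

The operator $(\Gamma')^{-1}$ is the compression of $\Gamma^{-1}$ to $E'$. Let $W$ have columns $v_l$. The block inversion formula and (7) give
$$\begin{aligned}\langle Pu_j,\Gamma'Pu_j\rangle&=\langle u_j,\Gamma u_j\rangle-\big\langle W^\top\Gamma u_j,(W^\top\Gamma W)^{-1}W^\top\Gamma u_j\big\rangle\\&\equiv\langle u_j,\Gamma u_j\rangle-D/N\\&=\langle u_{j-1},\Gamma u_{j-1}\rangle.\end{aligned}$$
The last equality holds because $D=\nu\langle e_-,\Gamma e_-\rangle-a\langle e_+,\Gamma e_+\rangle$. Comparing the coefficients of $z^0,\dots,z^T$ proves (6). □

We now build the regulariser from these objects, an integer $J\ge1$ and a number $\Lambda>0$.

**Three components suffice.** Start with each index in its own group, and merge the two lightest groups while at least four remain. By Assumption 2, every group then has weight at most $1/2$. We give the same function to all members of a group, so we may assume $K=3$, allowing a zero weight. The three weights obey the triangle inequalities. Hence there are angles $\phi_k$ with $\sum_kw_k(\cos\phi_k,\sin\phi_k)=0$.

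**Subspaces.** Let $A_\pm=((I\pm X)/2)^{1/2}$ and $Y=E^3$. Define isometric embeddings $\iota_k:E\to Y$ by
$$\iota_kv=(A_+v,\ \cos\phi_k\,A_-v,\ \sin\phi_k\,A_-v).$$
Then
$$\iota_k^\top\iota_l=A_+^2+\cos(\phi_k-\phi_l)A_-^2\quad\text{is an affine function of }X.\tag{8}$$

Take copies of $E$ and of $Y$, called blocks, indexed by $-J,\dots,2J$. The operators $X$ and $\iota_k$ act blockwise, and $[v]_i$ denotes the vector $v$ placed in block $i$. Identify the direct sum of the copies of $Y$ with $\mathbb R^m$. For $0\le i\le J$, let $\mathcal E_i$ consist of $E$ in the blocks up to $i$ and of $E'$ in the later blocks. Put $\mathcal F_{i,k}=\iota_k\mathcal E_i\subset\mathbb R^m$, with orthogonal projection $P_{i,k}$.

**Components.** We regard a quadratic polynomial $\Theta(g)=\langle g,Sg\rangle+\langle s,g\rangle+s_0$ on $\mathbb R^m$ as a vector with squared norm $\|S\|_F^2+\|s\|^2+s_0^2$. Let $\tau=\sqrt{\xi/3}$ and
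$$h(y,\Theta)=\max_{\|g\|\le1-\xi}\big(\langle g,y\rangle-\tau\,\Theta(g)\big).$$
This is a maximum of linear functions of $(y,\Theta)$ whose squared norms are at most $(1-\xi)^2+3\tau^2\le1$. So $h$ is convex and $1$-Lipschitz.

For orthogonal matrices $O=(O_0,O_1,O_2,O_3)$, define
$$r_k(y,\Theta_1,\Theta_2,\Theta_3)=h(O_kO_0^\top y,\ \Theta_k),\qquad k=1,2,3.\tag{9}$$
The dimension is $\mathcal O(J^2T^4)$, and any larger dimension is reached by adding unused coordinates. We draw the four matrices independently and uniformly.

**Inputs.** For $u\in\mathcal E_i$, let $x_i(u)$ be the point with $y=0$ and
$$\Theta_k(g)=\frac\Lambda{2\tau}\,\big\|P_{i,k}O_k^\top g-\iota_ku\big\|^2.\tag{10}$$
We abbreviate $x_{i,j}=x_i([u_j]_i)$.

The true envelope at these inputs is described by
$$V_i(u)=-\frac12\min_{\|g_k\|\le1-\xi}\Big(\|\bar g\|^2+\Lambda\sum_kw_k\|P_{i,k}g_k-\iota_ku\|^2\Big).$$
This function is concave, because the expression being minimized is jointly convex.

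**Lemma 4.** *For every $O$ and every $u\in\mathcal E_i$, we have $V_i(u)-\xi/2\le M_r(x_i(u))\le V_i(u)$. Moreover,*
$$V_i([u_0]_i)\le-\frac{a\Lambda}{2(1+\Lambda)},\qquad V_i([u_N]_i)\ge-\Lambda\xi^2.$$

*Proof.* Write the maximizing variable of $r_k$ as $O_kg_k$. Then $r=\max_g\langle\ell(g),\cdot\rangle$ over triples $g=(g_1,g_2,g_3)$ with $\|g_k\|\le1-\xi$. The $y$-part of $\ell(g)$ is $O_0\bar g$, its remaining part has squared norm at most $\xi$, and
$$\langle\ell(g),x_i(u)\rangle=-\frac\Lambda2\sum_kw_k\|P_{i,k}g_k-\iota_ku\|^2.$$
By duality, $M_r(x)$ is the maximum of $\langle\ell,x\rangle-\frac12\|\ell\|^2$ over the convex hull of the vectors $\ell(g)$. Restricting to these vectors gives the lower bound. For the upper bound, keep only the $y$-part of $\|\ell\|^2$ and apply Jensen's inequality.

The unit vector $e=[(e_+,0,0)]_i$ lies in every $\mathcal F_{i,k}$, and $\langle\iota_k[u_0]_i,e\rangle=\sqrt a$. With $t=\langle\bar g,e\rangle$, the expression minimized in $V_i([u_0]_i)$ is thus at least
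$$t^2+\Lambda(t-\sqrt a)^2\ge a\Lambda/(1+\Lambda).$$

For $u_N$, take $g_k=(1-\xi)[(0,\cos\phi_k\,e_-,\sin\phi_k\,e_-)]_i$. Then $\bar g=0$ and $P_{i,k}g_k=(1-\xi)\sqrt\nu\,\iota_k[e_-]_i$. Each squared distance equals $\xi^2\nu+\|\kappa\|^2\le2\xi^2$. □

So $M_r$ rises between $u_0$ and $u_N$ when $\xi$ is small. The next lemma shows that $\Psi$ can hardly rise in any single step.

**Lemma 5.** *Consider a $b$-safe $(T,Q)$-scheme with error $\delta$, and let $1\le i\le J$ and $1\le j\le N$. There is a measurable function $Z_{i,j}(O)\ge0$ such that, for every $O$, the surrogate of (9) satisfies*
$$\Psi(x_{i,j})-\Psi(x_{i-1,j-1})\le Z_{i,j}(O),$$
*and*
$$\mathbb E\,Z_{i,j}\le7\Lambda\xi^{-1/2}\Big(\delta+28T\sqrt{Q/J}\Big).$$

*Proof.* For $0\le t\le\pi/2$, let
$$u(t)=\cos t\,[u_{j-1}]_{i-1}+\sin t\,[Pu_j]_i\in\mathcal E_{i-1},\qquad x(t)=x_{i-1}(u(t)).$$
We follow this arc from $x(0)=x_{i-1,j-1}$, and then jump from $x(\pi/2)$ to $x_{i,j}$.

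*Step 1: the jump.* For every $g$,
$$P_{i-1,k}\big(P_{i,k}g-\iota_k[u_j]_i\big)=P_{i-1,k}g-\iota_k[Pu_j]_i.$$
By (10), the jump therefore adds a nonnegative polynomial to each $\Theta_k$. The function $r$ is nonincreasing in such a direction, so Lemma 2(ii) gives $\Psi(x_{i,j})\le\Psi(x(\pi/2))$.

*Step 2: the arc.* Let $\mathbf X$ be the compression of the blockwise operator $X$ to $\mathcal E_{i-1}$. By (6), for $0\le s\le T$,
$$\langle\dot u,\mathbf X^su\rangle=\sin t\cos t\,\big(\langle Pu_j,(X')^sPu_j\rangle-\langle u_{j-1},X^su_{j-1}\rangle\big)=0.\tag{11}$$
In particular, $\|u\|$ is constant and $\|\dot u\|=\|u_{j-1}\|\le\sqrt2$. So only the linear coefficients $-(\Lambda/\tau)O_k\iota_ku$ of the polynomials move. The speed is $\|\dot x\|=3\Lambda\xi^{-1/2}\|\dot u\|$, and the arc has length at most $7\Lambda\xi^{-1/2}$.

Let $\hat g(x)$ be the projection of $x-\mathcal S(x)$ onto the unit ball. Since $\|\nabla\Psi\|\le1$, (3) gives $\mathbb E_{\mathcal S}\|\hat g(x)-\nabla\Psi(x)\|\le\delta$, where $\mathbb E_{\mathcal S}$ averages over the randomness of the scheme. Hence $\Psi(x(\pi/2))-\Psi(x(0))$ is at most
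$$Z_{i,j}(O):=\int_0^{\pi/2}\Big(\delta\|\dot x(t)\|+\mathbb E_{\mathcal S}\big|\langle\hat g(x(t)),\dot x(t)\rangle\big|\Big)\,dt.$$
This expression does not involve the surrogate, and it is measurable in $O$. It remains to prove, for each fixed $t$, that
$$\mathbb E\,\big|\langle\hat g(x(t)),\dot x(t)\rangle\big|\le28T\sqrt{Q/J}\;\|\dot x(t)\|.\tag{12}$$

*Step 3: what the scheme can reach.* Write $\mathcal F_k=\mathcal F_{i-1,k}$ and $P_k=P_{i-1,k}$. Let $\mathcal K_0=\{0\}$ and
$$\mathcal K_s=\mathrm{span}\{\iota_l\mathbf X^{s'}u:\ l=1,2,3,\ 0\le s'<s\}.$$
By (8) and (11),
$$P_k\mathcal K_s\subset\mathcal K_{s+1},\qquad\iota_k\dot u\perp\mathcal K_T.\tag{13}$$

Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_{9Q}\in\mathbb R^m$. View each as a matrix with $\dim Y$ rows and one column per block. Split the columns into those with index less than $i$ and the rest. Let $R_1$ and $R_2$ be the spans of all the rows of the respective parts, and put
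$$\mathcal R=(Y\otimes R_1)\oplus(Y\otimes R_2).$$
This space contains every $\omega_l$. It is invariant under each $P_k$, because $P_k$ acts identically on all blocks of the same part.

The input $x(t)$ is determined by the spaces $O_k\mathcal F_k$ and the vectors $O_k\iota_ku$. Condition on the three spaces. Then $O_0$, $O_k|_{\mathcal F_k}$ and $O_k|_{\mathcal F_k^\perp}$ are seven independent uniform isometries between known spaces. We generate them on demand.

For each such isometry $U:\mathcal F\to\mathcal F'$, keep the subspace $\mathcal D\subset\mathcal F$ on which it has been fixed. Given the past, $U$ is a uniform isometry from $\mathcal F\cap\mathcal D^\perp$ onto $\mathcal F'\cap(U\mathcal D)^\perp$. There are two operations.

- Evaluating $U$ at $v$ enlarges $\mathcal D$ to $\mathcal D+\mathbb Rv$.
- Evaluating $U^{-1}$ outside $U\mathcal D$ requires one uniform unit vector of $\mathcal F\cap\mathcal D^\perp$. We take the normalized projection of the next unused $\omega_l$ onto this space. The result, and the enlarged subspace, lie in $\mathcal D+\mathbb RP_{\mathcal F}\omega_l\subset\mathcal D+\mathcal R$.

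This procedure produces the correct joint distribution of $O$ and the run of the scheme.

Forming the input fixes nothing of $O_0$, and fixes the other isometries only within $\mathcal K_1$. We claim that after round $s\ge1$, all seven subspaces $\mathcal D$ lie in $\mathcal K_s+\mathcal R$. By (9), a query is answered by applying $O_kO_0^\top$ to its $y$-part, then the proximal operator of the fixed function $h$, and then $O_0O_k^\top$. The function value needs no further access to $O$.

In round $s$, first apply $O_0^\top$ to all queries of the batch. By induction, the results lie in $\mathcal K_{s-1}+\mathcal R$. By (13), their components in $\mathcal F_k$ and $\mathcal F_k^\perp$ lie in $\mathcal K_s+\mathcal R$. The subsequent evaluations of $O_k$, $O_k^\top$ and $O_0$ keep all subspaces $\mathcal D$ inside this space, which proves the claim.

Finally, let $\hat g_k\in\mathbb R^m$ be the part of $\hat g(x(t))$ in the linear coefficient of $\Theta_k$. Evaluating $O_k^\top$ at it shows that
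$$O_k^\top\hat g_k\in\mathcal K_T+\mathcal R.\tag{14}$$
At most $3Q+6\le9Q$ Gaussian vectors have been used.

*Step 4: the space $\mathcal R$ contributes little.* Let $\mathcal C$ be the sum of blocks $i-1$ and $i$. It contains $\mathcal K_T$ and $\iota_k\dot u$. Let $\sigma$ be the operator norm of $P_{\mathcal C}P_{\mathcal R}$. Then $\sigma$ is the larger of the lengths of two projections, one of a fixed coordinate vector onto $R_1$ and one of a fixed coordinate vector onto $R_2$. Each of these spaces is spanned by at most $189QT^2$ Gaussian vectors in dimension at least $J$. Therefore
$$\mathbb E\,\sigma^2\le378QT^2/J.$$

Let $v=v'+v''$ with $v'\in\mathcal K_T$ and $v''\in\mathcal R$. By (13), $|\langle v,\iota_k\dot u\rangle|\le\sigma\|v''\|\|\dot u\|$. Also $\|v\|\ge\|P_{\mathcal C^\perp}v''\|\ge\sqrt{1-\sigma^2}\,\|v''\|$. For $\sigma\le1/\sqrt2$ these inequalities give
$$|\langle v,\iota_k\dot u\rangle|\le\sqrt2\,\sigma\|v\|\|\dot u\|,$$
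and for larger $\sigma$ this bound is trivial.

Apply the bound to (14) and use $\sum_k\|\hat g_k\|\le\sqrt3$. We obtain $|\langle\hat g,\dot x\rangle|\le\sqrt2\,\sigma\|\dot x\|$. Since $\sqrt{756}<28$, taking expectations proves (12). □

### Lower Bound for Close Surrogates

We can now prove the main theorem.

**Theorem 2 (Exact rate).** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 2 holds and $0<b<1$. In every dimension $d\ge d_0$, each $b$-close $(T,Q)$-scheme has error*
$$\delta\ge c\,T^{-13}\rho_b^{\,T+11}.$$
*The threshold $d_0$ is polynomial in $Q$, $T$ and $\rho_b^{-T}$.*

*Proof.* In Lemma 3, take $\nu=1$ and $\rho=(1-\frac1{T+2})\rho_b$. Then $\rho^{T+2}\ge\rho_b^{T+2}/4$ and $\sqrt a=(1-\rho)/(1+\rho)$. Hence
$$\sqrt a-\sqrt b=\frac{2(\rho_b-\rho)}{(1+\rho)(1+\rho_b)}\ge\frac{\rho_b}{6T}.$$
Set $\xi=(a-b)/6$, so that $\xi\ge\rho_b^2/(216T^2)$. Let $\Lambda=1/\xi$ and $J\ge N$.

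By Lemma 4, for every $O$,
$$M_r(x_{N,N})-M_r(x_{0,0})\ge\frac a{2(1+\xi)}-\frac{3\xi}2\ge\frac a2-2\xi.$$
Taking envelopes preserves pointwise inequalities and additive constants. So $M_r-\Psi$ varies by at most $b/2$, and
$$\Psi(x_{N,N})-\Psi(x_{0,0})\ge\frac{a-b}2-2\xi=\xi.$$

By Lemma 5, the left side is at most $\sum_{j=1}^NZ_{j,j}(O)$. Taking expectations and using the bound on $N$ yields
$$\delta+28T\sqrt{Q/J}\ \ge\ \frac{\xi^{5/2}}{7N}\ \ge\ \frac{\xi^{9/2}\rho^{T+2}}{7000\,T^4}\ \ge\ 2c\,T^{-13}\rho_b^{\,T+11}$$
for an absolute constant $c$. Choose $J\ge N$ so that the second term on the left is at most half of the right side. Such a $J$ is polynomial in $Q$, $T$ and $\rho_b^{-T}$, and so is the dimension. □

Let $T^*(b,\delta)$ be the least $T$ such that, for some $Q$, a $b$-close $(T,Q)$-scheme with error $\delta$ exists in every dimension. Taking logarithms in Theorems 1 and 2 gives its leading constant.

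**Corollary 1.** *Under Assumption 2, for each fixed $0<b<1$ and as $\delta\to0$,*
$$T^*(b,\delta)=\frac{\log(1/\delta)+\mathcal O(\log\log(1/\delta))}{\log\frac{1+\sqrt b}{1-\sqrt b}}.$$

Thus no family of convex surrogates with the bias guarantee of $\hat r_{b\gamma}$ can be evaluated at a faster linear rate than $\hat r_{b\gamma}$. Randomization, function values and additional queries per round do not improve the rate. Table 1 lists some values.

Table 1: Optimal contraction factor and asymptotic number of rounds per decimal digit of accuracy.

| $b$ | $0.9$ | $1/4$ | $10^{-2}$ | $10^{-4}$ |
|---|---|---|---|---|
| $\rho_b$ | $0.026$ | $1/3$ | $9/11$ | $99/101$ |
| rounds per digit | $0.63$ | $2.10$ | $11.5$ | $115$ |

### Lower Bound for Safe Surrogates

Uniform closeness is more than an optimization method needs. We now require only that the surrogate leads to nearly optimal solutions of (1). Then $\Psi$ may drift away from $M_r$ over long distances, so we repeat the path many times and compare the two functions only along short return segments.

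**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 2 holds and $0<b<1/100$. In every dimension $d\ge d_0$, each $b$-safe $(T,Q)$-scheme has error*
$$\delta\ge c\,b^4\,T^{-4}\rho_{100b}^{\,T+2}.$$
*The threshold $d_0$ is polynomial in $Q$, $T$, $1/b$ and $\rho_{100b}^{-T}$.*

*Proof.* Take $\rho=\rho_{100b}$, $\nu=100b$, $\xi=b/100$ and $\Lambda=1$. By (5), $a\ge\nu/2=50b$. Hence $L:=\|u_0-u_N\|^2=a+\nu\le3a$.

We first show that returning from $u_N$ to $u_0$ lowers $\Psi$. Fix $i$, and for $t\in\mathbb R$ put
$$x(t)=(1-t)x_{i,N}+tx_{i,0},\qquad u(t)=[(1-t)u_N+tu_0]_i.$$
The polynomials of $x(t)$ exceed those of $x_i(u(t))$ by the constant $Lt(1-t)/(2\tau)$. Adding a constant $s_0$ to all three polynomials lowers $r$, and hence $M_r$, by $\tau s_0$. By Lemma 4, the function
$$\varphi(t)=V_i(u(t))-\tfrac L2\,t(1-t)$$
therefore satisfies $\varphi(t)-\xi/2\le M_r(x(t))\le\varphi(t)$. Moreover, $\varphi(t)-Lt^2/2$ is concave.

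Let $\varphi'_+$ denote the right derivative. For $s>0$, Lemma 2(i) gives
$$s\,\frac{d}{dt}\Psi(x(t))\le\varphi(t+s)-\varphi(t)+\frac{b+\xi}2\le s\,\varphi'_+(t)+\frac{Ls^2}2+\frac{b+\xi}2.$$
Choose $s=\sqrt{(b+\xi)/L}$, divide by $s$ and integrate over $0\le t\le1$. By Lemma 4,
$$\Psi(x_{i,0})-\Psi(x_{i,N})\le-\frac a4+\xi^2+\sqrt{L(b+\xi)}\le-\frac b6.\tag{15}$$
The last inequality uses $\sqrt{L(b+\xi)}\le a\sqrt{3.03/50}<0.2462\,a$ and $a\ge50b$.

Now let $n=\lceil24/b\rceil$ and $J\ge nN$. Starting from $x_{0,0}$, take $N$ steps of Lemma 5 followed by one return (15), and do this $n$ times. For every $O$ we get
$$\Psi(x_{nN,0})-\Psi(x_{0,0})\le-4+\sum_{l=0}^{n-1}\sum_{j=1}^NZ_{lN+j,\,j}(O).$$

At both endpoints, each $\tau\Theta_k$ takes values in $[0,3]$ on the unit ball, because $\|u_0\|\le\sqrt2$. So Lemma 2(ii) applies with $\alpha=3$ to $\Delta=x_{0,0}-x_{nN,0}$, and the left side is at least $-3$. Taking expectations gives
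$$1\le7nN\xi^{-1/2}\Big(\delta+28T\sqrt{Q/J}\Big).$$
Since $nN\xi^{-1/2}=\mathcal O(b^{-7/2}T^4\rho^{-T-2})$, choosing $J$ as in the proof of Theorem 2 completes the proof. □

**Corollary 2.** *Suppose that Assumption 2 holds, $0<b\le1/200$ and $0<\delta\le\min\{b^7,\delta_0\}$, where $\delta_0$ is a small absolute constant. For both $b$-close and $b$-safe schemes, the optimal number of rounds for error $\delta$ is*
$$\Theta\Big(\frac1{\sqrt b}\log\frac1\delta\Big).$$

*Proof.* In this range, $\log(1/\rho_b)$ and $\log(1/\rho_{100b})$ are both of order $\sqrt b$. Theorem 1 gives the upper bound. For the lower bound we may assume $T\le b^{-1/2}\log(1/\delta)$. Theorem 3 then gives
$$\rho_{100b}^{T+2}\le c^{-1}\delta\,b^{-6}\log^4(1/\delta)\le c^{-1}\delta^{1/7}\log^4(1/\delta)\le\delta^{1/8},$$
and we take logarithms. □

## Conclusion

In this paper, we determine the cost of lowering the bias of a proximal step without lowering its stepsize. At a fraction $b$ of the PA bias bound, the best possible contraction per round is exactly $(1-\sqrt b)/(1+\sqrt b)$, and the PA with parameter $b\gamma$ is an optimal surrogate. For small $b$ and $\delta$, judging surrogates only by their solutions changes the number of rounds by at most a constant factor.

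These are worst-case results in high dimension, for schemes that treat each input separately. They do not cover warm starts across iterations or methods tailored to a particular regulariser. We have not determined the sharp polynomial factor in (2), the exact rate for safe surrogates, or the rate when one weight exceeds $1/2$.
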